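# The Maratos effect at singular minimizers: sharp limits for smoothing functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bannert's trust region algorithm for $F(x)=h(f(x))$ avoids the Maratos effect by means of a smoothing function, provided that second order sufficiency holds. We study minimizers at which $F$ only grows like the $s$th power of the distance. A merit function using $r\ge1$ derivatives of $f$ at one point can eventually decrease along every quadratically convergent sequence if and only if $s<2r+2$. For even $s>2r+2$ we give a polynomial on which Newton's method converges linearly from a sector of starting points. From the same points, trust region and line search methods with exact Hessians that decrease an exact merit function of this kind have error at least a multiple of $k^{-(2r+1)/(s-2r-2)}$. The exponent is sharp. For $r=1$ it is attained by convergent runs of Bannert's algorithm, with Lagrangian Hessians and no radius reduction after accepted steps. This holds for polyhedral $h$ and smooth $f$ at every nondegenerate, strictly complementary minimizer whose singular part has exact order $s$. For $s=4$ these runs converge linearly.

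*Keywords:* Trust region; Nonsmooth optimization; Merit function; Maratos effect; Lower bound

## 1. Introduction

We consider the local behaviour of methods for the problem

$$\text{Minimize}\quad F(x)=h(f(x)),\qquad x\in\mathbb R^n, \tag{1}$$

with a smooth map $f:\mathbb R^n\to\mathbb R^m$ and a convex function $h:\mathbb R^m\to\mathbb R$. The standard trial step at $x_k$ solves

$$\text{Minimize}\quad \Phi_k(d):=h(f(x_k)+f'(x_k)d)+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2}$$

Such a step may come much closer to the solution and still increase $F$. This Maratos effect can destroy superlinear convergence (Yuan [18]). It can be countered by second order corrections [8], by nonmonotone acceptance rules [3], or by a better merit function. Bannert [1], following Powell and Yuan [15], takes the third way with a smoothing function $\psi$ that depends only on $f(x)$ and $f'(x)$. For polyhedral $h$ he proves superlinear convergence under nondegeneracy, strict complementarity and second order sufficiency.

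We ask how far the last condition can be relaxed, for $\psi$ or for any function that might replace it. A point $x^*$ has *growth order* $s$ if, for some $c>0$,

$$F(x)-F(x^*)\ge c|x-x^*|^s\quad\text{for all $x$ near $x^*$}. \tag{3}$$

A merit function has *order* $r$ if its value at $x$ is computed from $f(x),\dots,f^{(r)}(x)$. For $r\ge1$ the critical growth order is $2r+2$.

* If $s<2r+2$ and $f^{(r)}$ is locally Lipschitz, a merit function of order $r$ eventually decreases along every quadratically convergent sequence. For $s=2r+2$ none does so on all problems, even for steps generated by (2). The negative statement needs no regularity or exactness of the merit function (Theorem 3.2).
* For even $s>2r+2$, rejecting steps can turn linear convergence into convergence like $k^{-(2r+1)/(s-2r-2)}$. On a single polynomial, this lower bound holds for every exact merit function of order $r$, every trust region norm and every choice of radii, if exact Hessians are used (Theorem 4.4). The exponent cannot be improved.
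* Bannert's algorithm, with Lagrangian Hessians and no radius reduction after accepted steps, attains the bound for $r=1$ and converges linearly for $s=4$ (Theorem 5.5). Here we keep his other local assumptions and require that $f\in C^\infty$ and that the singular part of $F$ has exact order $s$.

Earlier work on the acceptance of full steps mostly gives sufficient conditions. The argument behind our Proposition 3.1 is known for the forward-backward envelope at strong minimizers [16]. Lee and Wright [13] obtain unit steps for regularized Newton methods on convex problems with a Hölderian error bound. For linear convergence of Newton's method at singular solutions see Griewank [9], and for acceptance of its steps under 2-regularity see [7].

That monotonicity hampers Newton's method in curved valleys was observed by Grippo, Lampariello and Lucidi [10]. Jarre [12] bounds from below the number of segments of a descent path in such a valley. The example of Section 4 is a higher-degree version of the quartic Rosenbrock function of Davis, Drusvyatskiy and Jiang [4], who also describe the valley by the Morse lemma, as we do in Section 5. We know of no earlier lower bound covering all merit functions of a given order.

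As to upper bounds, the usual analysis of cubic regularization under the gradient inequality belonging to (3) yields linear convergence only for $s\le3$, and the error bound $O(k^{-2/(s-3)})$ beyond; see [2, 14] and the account in [17]. The exponent $3/(s-4)$ was obtained by Doikov, Mishchenko and Nesterov [5] for a regularized Newton method on uniformly convex functions. Section 5 needs no convexity of $F$.

The next section recalls what we need from [1]. The three results follow in Sections 3 to 5, and the last section discusses their scope.

We write $|\cdot|$ for the Euclidean and the spectral norm, and $\|\cdot\|$ for the norm in (2). The tuple $(f(x),\dots,f^{(r)}(x))$ is denoted by $j^rf(x)$, and the corresponding Taylor polynomial for $f(x+d)$ by $T_r(x,d)$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

## 2. The smoothing function and the algorithm

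For $\sigma>0$, let $\delta(x)$ minimize $h(f(x)+f'(x)d)+\frac12\sigma|d|^2$. There is a multiplier $\pi(x)\in\partial h(f(x)+f'(x)\delta(x))$ with $f'(x)^T\pi(x)+\sigma\delta(x)=0$. The smoothing function of [1] is

$$\psi(x):=h(f(x)+f'(x)\delta(x))+\sigma|\delta(x)|^2. \tag{4}$$

If $h$ is the identity on $\mathbb R$, then $\delta=-\nabla F/\sigma$ and $\psi=F$. The regularized Taylor model (cf. [6]) gives an analogue of order $r$:

$$\psi_r(x):=\min_{|d|\le1}\Big\{h(T_r(x,d))+\tfrac12\sigma|d|^{r+1}\Big\}. \tag{5}$$

**Algorithm 2.1** (Bannert). Fix $\rho\in(0,\frac12)$ and $0<\tau_1<1<\tau_2$, and start with any $x_0$, $\Delta_0>0$, $\sigma>0$. Below, $\delta_k:=\delta(x_k)$ and $\psi$ always refer to the current $\sigma$.

*step 1:* Stop if $\delta_k=0$.

*step 2:* Select a symmetric $B_k$. If $\sigma<|B_k|$, replace $\sigma$ by $2|B_k|$.

*step 3:* Take $d_k:=\delta_k$ if $\|\delta_k\|>\Delta_k$, and a solution of (2) otherwise.

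*step 4:* If $4|F(x_k+d_k)-\Phi_k(d_k)|/|d_k|^2$ exceeds $\sigma$, replace $\sigma$ by twice this number.

*step 5:* Put $P_k:=\psi(x_k)-\Phi_k(d_k)$. If $\psi(x_k)-\psi(x_k+d_k)\ge\rho P_k$, accept $x_{k+1}:=x_k+d_k$ and select $\Delta_{k+1}$ between $\|d_k\|$ and $\max(\tau_2\|d_k\|,\Delta_k)$. Otherwise put $x_{k+1}:=x_k$ and $\Delta_{k+1}:=\tau_1\|d_k\|$. Continue with iteration $k+1$.

In this algorithm we always use the matrices of [1, Corollary 6.5],

$$B_k:=\sum_{i=1}^m\pi_i(x_k)\nabla^2f_i(x_k). \tag{6}$$

Now let $h$ be polyhedral and $p^*:=f(x^*)$. Let the columns of $R$ be a basis of the linear space parallel to the affine hull of $\partial h(p^*)$. The local assumptions of [1] are as follows.

(A1) $f'(x^*)^T\pi^*=0$ for some $\pi^*\in\partial h(p^*)$.

(A2) $R^Tf'(x^*)$ has full row rank.

(A3) $\pi^*$ lies in the relative interior of $\partial h(p^*)$.

(A4) The second derivatives of $f$ are Lipschitz near $x^*$.

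(A5) $W^*:=\sum_i\pi_i^*\nabla^2f_i(x^*)$ is positive definite on the kernel of $R^Tf'(x^*)$.

(A6) $x_k\to x^*$ and $B_k\to W^*$.

If $h$ is the identity, $R$ has no columns, and (A1)–(A3) hold at every stationary point. In general, put

$$f_0(x):=h(p^*)+\pi^{*T}(f(x)-p^*),\qquad g(x):=R^T(f(x)-p^*).$$

The following facts are Lemmas 4.1–4.3, Lemma 5.1 and formulas (13)–(16) of [1]. Their proofs do not use (A5).

**Lemma 2.2.** *Let $h$ be polyhedral, let $f\in C^\infty$, and assume* (A1)–(A3). *Suppose that Algorithm* 2.1 *generates an infinite sequence $x_k\to x^*$. Then:*

(a) *$\sigma$ is eventually constant, and $d_k\to0$.*

(b) *For large $k$, $P_k\ge\frac12\sigma|\delta_k|^2$, and the step is accepted if $d_k=\delta_k$.*

(c) *Near $x^*$ we have $\pi(x)=\pi^*+R\lambda(x)$. The functions $\delta$ and $\lambda$ are smooth there, vanish at $x^*$, and satisfy*

$$\sigma\delta+\nabla f_0+g'^T\lambda=0,\qquad g+g'\delta=0. \tag{7}$$

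## 3. Quadratically convergent sequences

We call $x_k\to x^*$ quadratically convergent if $x_k\ne x^*$ and $|x_{k+1}-x^*|=O(|x_k-x^*|^2)$.

**Proposition 3.1.** *Let $h$ be convex, $r\ge1$, and $f^{(r)}$ locally Lipschitz. Let $x^*$ have growth order $s$. For every sufficiently large $\sigma$,*

$$c|x-x^*|^{\max(s,r+1)}\le\psi_r(x)-F(x^*)\le C|x-x^*|^{r+1} \tag{8}$$

*near $x^*$. For $r=1$ the same holds for $\psi$. Consequently, if $s<2r+2$, these functions eventually decrease strictly along every quadratically convergent sequence with limit $x^*$.*

**Proof.** There is an $L$ such that, for $|x-x^*|\le1$ and $|d|\le1$,

$$|h(T_r(x,d))-F(x+d)|\le L|d|^{r+1},\qquad|h(T_r(x,d))-F(x)|\le L|d|.$$

Inserting $d=x^*-x$ in (5) gives the upper bound.

Let $\sigma\ge4L$, and let $d$ attain the minimum in (5). Comparison with the zero step shows that $|d|^r\le2L/\sigma$. So for large $\sigma$ and $x$ near $x^*$, (3) applies at $x+d$, and

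$$\psi_r(x)-F(x^*)\ge c|x+d-x^*|^s+\tfrac14\sigma|d|^{r+1}. \tag{9}$$

One of the two norms on the right is at least $\frac12|x-x^*|$, which gives the lower bound.

For $r=1$ we have $d=\delta(x)$ and $\psi=\psi_1+\frac12\sigma|\delta|^2$. By (9), $\psi-F(x^*)$ lies between $\psi_1-F(x^*)$ and three times this number. The last assertion follows from (8), since $2(r+1)>\max(s,r+1)$. □

The converse holds for more general rules than merit functions. A *test of order $r$* accepts or rejects a step $d$ from $x$ on the basis of the triple $(j^rf(x),j^rf(x+d),d)$. We call it *asymmetric* if it never accepts both $(J,J',d)$ and $(J',J,-d)$. Demanding strict decrease of an arbitrary function of $j^rf$ is such a test.

**Theorem 3.2.** *For every $r\ge1$ there are two problems on $\mathbb R^3$, with $h$ the identity, and a sequence $\{x_k\}$ for each, such that the following holds.*

(a) *The data have locally Lipschitz $r$th derivatives and are polynomials if $r$ is odd. The only stationary point is $x^*=0$. It has growth order $2r+2$ and satisfies* (A1)–(A4).

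(b) *Both sequences converge quadratically to $0$. For large enough radii, their steps are the unique solutions of* (2) *with positive definite matrices $B_k=W^*+O(|x_k|)$. In particular,* (A6) *holds.*

(c) *Every asymmetric test of order $r$ rejects infinitely many steps of at least one of the two sequences.*

**Proof.** Put $N:=r+1$, $S(u,y,z):=(-u,z,y)$, and

$$f(u,y,z):=|y|^N+|z|^N+|z-u^2|^N,\qquad\tilde f:=f\circ S.$$

We have $f\ge c(|u|^{2N}+|y|^N+|z|^N)$ and $uf_u+2yf_y+2zf_z=2Nf$. This gives (a).

Let $t_0:=\frac12$ and $t_{j+1}:=t_j^4$. For $f$ we use the sequence

$$x_{2j}:=a_j:=(t_j,0,t_j^2),\qquad x_{2j+1}:=b_j:=(0,t_j^2,0),$$

and for $\tilde f$ its image under $S$. Clearly $|x_{k+1}|\le2|x_k|^2$.

To prove (b), we need matrices with $B_kd_k=-\nabla f(x_k)$, where $d_k:=x_{k+1}-x_k$. The matrices $SB_kS$ then serve for $\tilde f$. With $t=t_j$,

$$d_{2j}=(-t,t^2,-t^2),\qquad\nabla f(a_j)=(0,0,Nt^{2N-2}),$$

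$$d_{2j+1}=(t^4,-t^2,t^8),\qquad\nabla f(b_j)=(0,Nt^{2N-2},0).$$

In both cases $\nabla f(x_k)^Td_k=-Nt^{2N}$. If $N\ge3$, then $W^*=0$, and we take

$$B_k:=\frac{\nabla f(x_k)\nabla f(x_k)^T}{Nt^{2N}}+|x_k|\Big(I-\frac{d_kd_k^T}{|d_k|^2}\Big).$$

This matrix is positive definite, and its norm is at most $Nt^{2N-4}+|x_k|=O(|x_k|)$.

If $N=2$, then $W^*=\operatorname{diag}(0,2,4)$. Let $B_{2j}$ and $B_{2j+1}$ be the matrices of the positive definite forms

$$2(\eta+t\xi)^2+(2\zeta-t\xi)^2+t^2\xi^2,\qquad 2\eta^2+4(\zeta-t^4\xi)^2+t^2(\xi+t^2\eta)^2$$

in $(\xi,\eta,\zeta)$. They differ from $W^*$ by $O(t)$ and $O(t^2)$, and they map the two steps to $(0,0,-2t^2)$ and $(0,-2t^2,0)$. This proves (b).

The term $|z-u^2|^N$ of $f$ vanishes together with its first $r$ derivatives at $a_j$ and $b_j$. So does the term $|y-u^2|^N$ of $\tilde f$ at $Sa_j=(-t,t^2,0)$ and $Sb_j=(0,0,t^2)$. The remaining part $|y|^N+|z|^N$ is common to both functions and does not depend on $u$. Hence

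$$j^r\tilde f(Sa_j)=j^rf(b_j),\qquad j^r\tilde f(Sb_j)=j^rf(a_j),\qquad Sb_j-Sa_j=-(b_j-a_j).$$

For each $j$, an asymmetric test must therefore reject step $2j$ of one of the sequences. □

A penalty parameter that has to be sufficiently large offers no escape, since one value is large enough for both problems. For $r=1$ the example is $y^2+z^2+(z-u^2)^2$. Thus $\psi$ covers the largest range of growth orders that is possible with first derivatives, namely $s<4$.

## 4. A lower bound for monotone methods

Theorem 3.2 uses special sequences and matrices. Above the threshold, exact merit functions obstruct Newton's method itself, from an open set of starting points.

Let $r\ge1$, let $s>2r+2$ be even, let $h$ be the identity, and consider

$$F(t,y):=t^s+(y-t^2)^2. \tag{10}$$

The only stationary point is $x^*=0$. It has growth order $s$ and satisfies (A1)–(A4).

We consider rules that assign to an objective $G$ a merit function $M_G(x)=\Psi(x,j^rG(x))$. The function $\Psi$ is arbitrary and may be designed with (10) in mind. Let $\|G\|_{r,1}$ be the largest of the supremum norms of $G,\dots,G^{(r)}$ and the Lipschitz constant of $G^{(r)}$. We call the rule *exact* if there are $K,\eta>0$ and a neighbourhood $U$ of $0$ such that, for $x\in U$,

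(E1) $M_F(x)\le F(x)+K|\nabla F(x)|^2$,

(E2) $M_G(x)\ge\inf G$ whenever $\|G-F\|_{r,1}\le\eta$.

Condition (E2) says that the merit function does not fall below the optimal value, even after a small perturbation of the data. Both conditions hold for $\psi$, and for $\psi_r$ if $\sigma$ is large. We write $M:=M_F$.

A *monotone method* is any sequence $x_{k+1}=x_k+d_k$ with $M(x_{k+1})\le M(x_k)$ in which each step is of one of the following kinds, with $B_k=\nabla^2F(x_k)$:

(S1) a solution of (2) with an arbitrary radius;

(S2) a damped Newton step $-\alpha B_k^{-1}\nabla F(x_k)$ with $0\le\alpha\le1$;

(S3) a gradient step $-\nabla F(x_k)/\sigma$ with an arbitrary $\sigma\ge|B_k|$.

A rejected step counts as (S2) with $\alpha=0$. Thus Algorithm 2.1 is a monotone method with $r=1$. Steps with quadratic or cubic regularization are of kind (S1) for the Euclidean norm.

**Lemma 4.1.** *For an exact rule there is an $\eta_1>0$ such that*

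$$M(x)\ge\inf_z\big\{F(z)+\eta_1\min(1,|z-x|)^{r+1}\big\}\qquad\text{for all }x\in U.$$

**Proof.** The function $\chi(d):=|d|^{r+1}(1+|d|^2)^{-(r+1)/2}$ satisfies $\|\chi\|_{r,1}<\infty$, $j^r\chi(0)=0$ and $\chi(d)\ge c\min(1,|d|)^{r+1}$. For $G:=F+\eta\chi(\cdot-x)/\|\chi\|_{r,1}$ we get $M(x)=M_G(x)\ge\inf G$. □

For a point $x=(t,y)$ and a step $d=(a,b)$, put

$$v:=y-t^2,\qquad\gamma:=st^{s-1},\qquad\beta:=s(s-1)t^{s-2}-4v,\qquad w:=v+b-2ta.$$

The quadratic model at $x$, and the values of $t$ and $v$ at $x+d$, are

$$\Phi(d)=t^s+\gamma a+\tfrac12\beta a^2+w^2,\qquad t_+=t+a,\qquad v_+=w-a^2. \tag{11}$$

The Newton step has $a=-\gamma/\beta$ and $w=0$.

Choose $\kappa\in(0,1]$ with $\kappa|d|\,\|(0,1)\|\le\|d\|$ for all $d$. Put $\varepsilon:=\kappa/8$ and

$$\Omega:=\{(t,y):\ t>0,\ -\varepsilon t\le v\le t^{s-2}\}.$$

In $\Omega$ we have $\beta\ge s(s-2)t^{s-2}$, so the Hessian is positive definite and $\gamma/\beta\le t/(s-2)\le t/4$. For small $t$ we also have $|v|\le\varepsilon t$ and $t\le|x|\le2t$.

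**Lemma 4.2.** *Let $x\in\Omega$ with $t$ sufficiently small, and let $d$ be of kind* (S1), (S2) *or* (S3). *Then $x+d\in\Omega$ and $|a|\le t/4$. Moreover, one of the following holds:*

(I) $-\gamma/\beta\le a\le0$ *and* $|w|\le|v|+\gamma/\kappa$;

(II) $|w|\le|v|-\frac12\kappa|a|+2\gamma/\kappa$.

**Proof.** *Kind* (S1). The vector $d':=(0,-\kappa|d|\operatorname{sign}w)$ is feasible for (2). Therefore $\nabla\Phi(d)^T(d-d')\le0$, that is,

$$(\gamma+\beta a)a+2w(w-v)+2\kappa|w||d|\le0. \tag{12}$$

Suppose first that $|w|\ge\gamma/\kappa$. The first term of (12) is then at least $-\kappa|w||d|$, and hence

$$|w|+\tfrac12\kappa|d|\le v\operatorname{sign}w.$$

So $v$ and $w$ have the same sign, (II) holds, and $|d|\le2|v|/\kappa\le t/4$. For small $t$,

$$|v_+|\le\varepsilon t-\tfrac12\kappa|d|+|d|^2\le\varepsilon(t-|d|)\le\varepsilon t_+.$$

If $v<0$, then $v_+<0$. If $v>0$, then $v_+\le t^{s-2}-\frac12\kappa|d|\le(t-|d|)^{s-2}$ for small $t$. Thus $x+d\in\Omega$.

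Now suppose that $|w|<\gamma/\kappa$. If $\kappa|d|\ge|v|$, the last two terms of (12) have a nonnegative sum. Then $(\gamma+\beta a)a\le0$, and (I) holds. Otherwise $|a|\le|v|/\kappa$, and (II) holds. In both cases $|a|\le t/4$ and $-Ct^2\le v_+\le Ct^{s-1}$, so again $x+d\in\Omega$.

*Kind* (S2). Here $a=-\alpha\gamma/\beta$ and $w=(1-\alpha)v$, so (I) holds. Since $t_+\ge t(1-\alpha/(s-2))$, Bernoulli's inequality gives $v_+\le(1-\alpha)t^{s-2}\le t_+^{s-2}$. Also

$$-v_+\le(1-\alpha)\varepsilon t+\alpha t^2\le\varepsilon t(1-\alpha/4)\le\varepsilon t_+. \tag{13}$$

*Kind* (S3). With $q:=(-2t,1)^T$, the Hessian is $2qq^T+\operatorname{diag}(\beta,0)$. Hence $\alpha:=2|q|^2/\sigma\le1$. We compute

$$w=(1-\alpha)v+\alpha t\gamma/|q|^2,\qquad|a|=|\gamma-4tv|/\sigma\le\alpha(\tfrac12\gamma+2t|v|)\le\alpha t^2.$$

It follows that $|w|\le|v|-|a|+2\gamma$, which implies (II). For small $t$ we have $v_+\le(1-\alpha/2)t^{s-2}\le t_+^{s-2}$, and (13) holds as before. □

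The next lemma contains the obstruction. A long step along the valley must start close to its floor, where (E1) makes $M$ small. It ends off the floor, where Lemma 4.1 makes $M$ large.

**Lemma 4.3.** *Let the rule be exact. In case* (I) *of Lemma* 4.2, *if $t$ is sufficiently small and $M(x+d)\le M(x)$, then $|a|\le C\gamma^{1/(2r+1)}$.*

**Proof.** We may assume $|a|\ge2\gamma^{1/(2r+1)}$, so that $|a|^3\ge8\gamma$. If $v\le0$, then $4|v|\le\beta\le\gamma/|a|$. If $v>0$, then $v\le t^{s-2}\le\gamma/|a|$. Thus $|v|\le\gamma/|a|\le a^2/8$. By (I) and (11), $|v_+|\ge a^2/2$ for small $t$. By (E1),

$$M(x)\le t^s+C(v^2+\gamma^2)\le t^s+C\gamma|a|. \tag{14}$$

Apply Lemma 4.1 at $x+d$. Since $M(x+d)\le M(x)<\eta_1$ for small $t$, only points $z$ with $\varrho:=|z-x-d|\le1$ matter. Convexity of the $s$th power gives

$$z_1^s\ge t^s-\gamma|a|-\gamma\varrho.$$

Furthermore $|z_2-z_1^2|\ge a^2/2-3\varrho$. So either $\varrho\ge a^2/12$ or $|z_2-z_1^2|\ge a^2/4$, and in both cases

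$$(z_2-z_1^2)^2+\tfrac12\eta_1\varrho^{r+1}\ge c|a|^{2r+2}.$$

Finally, minimization over $\varrho$ gives

$$\tfrac12\eta_1\varrho^{r+1}-\gamma\varrho\ge-C\gamma^{1+1/r}\ge-C\gamma|a|.$$

Adding the three estimates, we obtain $M(x+d)\ge t^s+c|a|^{2r+2}-C\gamma|a|$. Comparison with (14) yields $|a|^{2r+1}\le C\gamma$. □

We come to the main result.

**Theorem 4.4.** *Let $r\ge1$, let $s>2r+2$ be even, and consider problem* (10). *For every exact rule of order $r$ and every trust region norm there is a $\bar t>0$ with the following properties.*

(a) *Every monotone method that starts in $\Omega$ with $t_0<\bar t$ satisfies*

$$|x_k-x^*|\ge c\,(k+1)^{-(2r+1)/(s-2r-2)}\qquad\text{for all }k,$$

*where $c>0$ may depend on $x_0$ but not on the choice of steps.*

(b) *The sector $\{0<t<\bar t,\ -\varepsilon t/2<y<0\}$ lies in $\Omega$. From each of its points, the undamped Newton method satisfies*

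$$|x_k-x^*|\le2t_0(1-1/s)^{\lfloor k/2\rfloor}.$$

**Proof.** (a) Fix $\hat t>0$ so small that the preceding lemmas hold for $t\le\hat t$, and that all points of $\Omega$ with $t\le2\hat t$ lie in $U$. By Lemma 4.1, $M$ has a positive lower bound on the part of $\Omega$ where $\hat t\le t\le2\hat t$. By (E1), $M(x_0)$ is below this bound if $\bar t$ is small. Monotonicity and Lemma 4.2 now give $x_k\in\Omega$ and $t_k<\hat t$ for all $k$.

Consider $\ell:=t-4|v|/\kappa$, which lies in $[t/2,t]$. We have

$$\ell_+\ge t-|a|-4(|w|+a^2)/\kappa,$$

and $4a^2/\kappa\le|a|$ for small $t$. In case (II) this gives $\ell_+\ge\ell-C\gamma$. In case (I) it gives $\ell_+\ge\ell-2|a|-C\gamma$. By Lemma 4.3, in either case

$$\ell_{k+1}\ge\ell_k-C\ell_k^{1+\vartheta},\qquad\vartheta:=\frac{s-1}{2r+1}-1=\frac{s-2r-2}{2r+1}>0.$$

We may take $\hat t$ so small that $C\ell_k^\vartheta\le\frac12$. Then $\ell_{k+1}^{-\vartheta}\le\ell_k^{-\vartheta}+C$, and (a) follows by summation.

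(b) In the sector, $-\varepsilon t<v<-t^2$ if $\bar t\le\varepsilon/2$. The Newton iterates stay in $\Omega$ by Lemma 4.2, and $t_k$ decreases. Call a point *high* if $v\le-t^2/s^2$, and *low* if $-t^{s-2}\le v\le0$. The starting point is high.

At a high point, $|a|\le\gamma/(4|v|)=O(t^{s-3})$. Hence $|v_+|=O(t^{2s-6})=o(t^{s-2})$, and the next point is low. At a low point, $\beta\le s^2t^{s-2}$, so $|a|\ge t/s$. The next point is then high, and $t_+\le(1-1/s)t$. □

**Proposition 4.5.** *The exponent in Theorem* 4.4(a) *is attained, for each $r\ge1$, by an exact rule and a monotone method with steps of kind* (S1) *in the maximum norm.*

**Proof.** Define the merit function as the minimum of $T_r(x,(0,b))+2|b|^{r+1}$ over $|b|\le1$. Since $F$ is quadratic in $y$, Taylor's theorem shows that this rule is exact. Near $0$ it satisfies $t^s\le M\le t^s+2|v|^{r+1}$.

Start at $(t_0,t_0^2)$ with small $t_0>0$, and take $\Delta_k:=\frac14\gamma_k^{1/(2r+1)}$. Then $\Delta_k/t_k$ is uniformly small, so consecutive values of $t_k$, $\gamma_k$ and $\Delta_k$ have ratios close to $1$. By induction, the solution of (2) has $w=0$ and

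$$a_k=-\min\Big(\Delta_k,\ \frac{\gamma_k}{s(s-1)t_k^{s-2}+4a_{k-1}^2}\Big),\qquad a_{-1}:=0.$$

Indeed, this step minimizes (11) subject to $|a|\le\Delta_k$ alone, and its second component $2t_ka_k+a_{k-1}^2$ has modulus less than $\Delta_k$. The method is monotone because

$$M(x_{k+1})\le t_k^s-\tfrac12\gamma_k|a_k|+2|a_k|^{2r+2}<t_k^s\le M(x_k).$$

We have $|a_k|=\Delta_k$ whenever $8a_{k-1}^2\Delta_k\le\gamma_k$. For $r=1$ this holds for all $k$. For $r\ge2$ it holds for $k=0$. If $|a_k|=\Delta_k$, then $|a_{k+1}|\le\gamma_k/(4\Delta_k^2)$, and so

$$8a_{k+1}^2\Delta_{k+2}\le\gamma_k^2/(2\Delta_k^3)\le\gamma_{k+2},$$

because $\gamma_k/\Delta_k^3$ is small for $r\ge2$. Thus $t_{k+2}\le t_k-ct_k^{1+\vartheta}$ for all even $k$, which gives $|x_k|=O(k^{-1/\vartheta})$. □

## 5. Local convergence without second order sufficiency

We return to the composite problem. Throughout this section, $h$ is polyhedral, $f\in C^\infty$, and $x^*$ is a local minimizer satisfying (A1)–(A3). For $p$ near $p^*$,

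$$h(p)=h(p^*)+\pi^{*T}(p-p^*)+\omega(R^T(p-p^*)), \tag{15}$$

where $\omega$ is the support function of $\{\lambda:\pi^*+R\lambda\in\partial h(p^*)\}$. By (A3), $\omega(w)\ge c|w|$.

By (A2), the edge $\mathscr E:=\{g=0\}$ is a manifold near $x^*$, and $F=f_0$ on it. The splitting lemma [11] provides smooth coordinates $(u,v)$ on $\mathscr E$, centred at $x^*$, in which

$$F=F(x^*)+|v|^2+\varphi(u),$$

with $\varphi$ smooth and $\varphi(u)=O(|u|^3)$. The dimension of $u$ is the nullity of the form $W^*$ on the tangent space. Condition (A5) says that $u$ is absent. We replace it by

(A5$_s$) $u$ is present, and $c|u|^s\le\varphi(u)\le C|u|^s$ near $0$, with an even $s\ge4$.

If (A5) fails, this condition is automatic in two cases. Under growth of order $4$ it holds with $s=4$, because a nonnegative $\varphi$ has no cubic terms. If $u$ is one-dimensional and the growth order is finite, it holds with $s$ the order of the zero of $\varphi$. Problem (10) is of the second kind.

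Under (A5$_s$), the Taylor series of $\varphi$ begins with a positive definite form of degree $s$. Hence

$$u^T\nabla\varphi(u)\ge c|u|^s,\qquad\varphi^{(i)}(u)=O(|u|^{s-i})\quad(i=1,2,3). \tag{16}$$

From now on we assume (A5$_s$), and that Algorithm 2.1 generates an infinite sequence $x_k\to x^*$. By Lemma 2.2 we may regard $\sigma$ as constant. Since $B_k\to W^*$, step 2 ensures that $\sigma\ge|W^*|$.

**Lemma 5.1.** *There are smooth coordinates $(u,v)$ on a neighbourhood of $x^*$ in $\mathbb R^n$, centred at $x^*$, such that $\psi=F(x^*)+|v|^2+\varphi(u)$, and $g=0$ wherever $v=0$.*

**Proof.** From (4), (7) and (15),

$$\psi=f_0+\lambda^Tg,\qquad\nabla\psi=-\sigma\delta+\lambda'^Tg. \tag{17}$$

On $\mathscr E$ we thus have $\psi=F$, and $\nabla\psi=-\sigma\delta$ is tangent to $\mathscr E$.

Let $\nu$ be normal to $\mathscr E$ at $x^*$. Differentiating (7) at $x^*$ gives

$$\sigma\delta'\nu+W^*\nu+g'^T\lambda'\nu=0,\qquad g'(\nu+\delta'\nu)=0.$$

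The second equation implies $\nu^T\delta'\nu=-|\nu|^2$. Together with the first, this yields

$$\nu^T\nabla^2\psi(x^*)\nu=\nu^TW^*\nu+2(\lambda'\nu)^Tg'\nu=2\sigma|\nu|^2-\nu^TW^*\nu\ge\sigma|\nu|^2.$$

Write $x=z+N(z)\xi$, where $z\in\mathscr E$ and $N(z)$ is a smooth orthonormal basis of the normal space. Taylor's formula gives $\psi(x)=F(z)+\xi^TH(z,\xi)\xi$, with $H$ smooth and positive definite. Append $H^{1/2}\xi$ to the coordinates $v(z)$. □

In the next three lemmas $k$ is large, and functions without argument are evaluated at $x_k$. Put

$$E=E_k:=\psi(x_k)-F(x^*)>0,\qquad D=D_k:=E_k^{(s-1)/(3s)}.$$

We shall see that the radius stays above a multiple of $D$. Since $s\ge4$ and $|u|\le CE^{1/s}$,

$$D^4\le E,\qquad|u|^{s-i}\le CD^{4-i}\quad(i=1,2,3). \tag{18}$$

By (16), $|\nabla\psi|$ lies between two positive multiples of $|v|+|u|^{s-1}$, and this sum lies between $cD^3$ and $C\sqrt E$. Also $|g|\le C|\delta|$ by (7), and $|g|\le C|v|$ by Lemma 5.1. So (17) gives

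$$|g|+|v|+D^3\le C|\delta|,\qquad|\delta|\le C\sqrt E. \tag{19}$$

**Lemma 5.2.** *For all sufficiently small $d$, uniformly in $k$,*

$$\Phi_k(d)-\psi(x_k)=\Gamma(d)+|v+v'd|^2-|v|^2+\nabla\varphi(u)^Tu'd+O\big((|\delta|+D^2)|d|^2\big), \tag{20}$$

*where $\Gamma(d)\ge0$, and $\Gamma(d)=0$ if $g+g'd=0$. Moreover,*

$$\psi(x_k+d)-\Phi_k(d)\le C(|\delta|+|v'd|)|d|^2+C(D+|d|)|d|^3. \tag{21}$$

**Proof.** Let $Q$ be the second order Taylor polynomial of $\psi$ at $x_k$, and put $w:=g+g'd$. By (6), $B_k=\nabla^2f_0+\sum_i\lambda_i\nabla^2g_i$. Expanding $\psi=f_0+\lambda^Tg$ and using (15), we find

$$Q(d)=f_0+\nabla f_0^Td+\tfrac12d^TB_kd+(\lambda+\lambda'd)^Tw+\tfrac12g^T\lambda''[d,d],$$

$$\Phi_k(d)=f_0+\nabla f_0^Td+\tfrac12d^TB_kd+\omega(w).$$

The function $\Gamma(d):=\omega(w)-(\lambda+\lambda'd)^Tw$ is nonnegative because $\lambda+\lambda'd$ is small. By (19),

$$\Phi_k(d)=Q(d)+\Gamma(d)+O(|\delta||d|^2). \tag{22}$$

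Now expand the expression for $\psi$ in Lemma 5.1. The term $|v|^2$ contributes $|v+v'd|^2+v^Tv''[d,d]$ to $Q$, with remainder

$$O(|v||d|^3+|v'd||d|^2+|d|^4).$$

By (16) and (18), the second derivative of $\varphi\circ u$ at $x_k$ is $O(D^2)$, and its third derivative between $x_k$ and $x_k+d$ is $O(D+|d|)$. Both claims follow from (22) and (19). □

**Lemma 5.3.** *If $d_k$ solves* (2), *then $P_k\ge cD^3\min(\Delta_k,D)$.*

**Proof.** Put $a:=\min(\Delta_k,D)$. We use two small constants $\theta,\mu>0$, which are fixed at the end. If $|\delta|^2\ge\mu D^3a$, Lemma 2.2(b) gives the claim.

Otherwise (18) and (19) yield $|\delta|\le C\mu a$ and $|v|^2\le C\mu E$. For small $\mu$ it follows that $\varphi(u)\ge E/2$, so that $|u|^{s-1}\ge cD^3$.

Define $\xi$ by $u'\xi=-u/|u|$ and $v'\xi=0$. Then $|\xi|\le C$, and $\nabla\varphi(u)^Tu'\xi\le-cD^3$ by (16). Since $g$ vanishes for $v=0$, we also have $|g'\xi|\le C|v|$. By (A2) and (19) there is thus a vector

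$$d=\theta a\,\xi+O(|\delta|)\quad\text{with}\quad g+g'd=0.$$

It satisfies $|v'd|\le C|\delta|$ and $\|d\|\le C(\theta+\mu)a$. Insert it in (20), and use $D^3|\delta|\le C|\delta|^2$ and $|\delta|(\theta a)^2\le|\delta|^2+D^2(\theta a)^2$. This gives

$$\Phi_k(d)-\psi(x_k)\le-c\theta D^3a+C|\delta|^2+CD^2\theta^2a^2\le-(c\theta-C\mu-C\theta^2)D^3a.$$

The constants here do not depend on $\theta$ or $\mu$. Choose first $\theta$ and then $\mu$ so small that the bracket is positive and $d$ is feasible for (2). □

**Lemma 5.4.** *If $d_k$ is rejected, then $\|d_k\|\ge cD_k$.*

**Proof.** By Lemma 2.2, $d:=d_k$ is small and solves (2). Write $|d|=\theta D$. We may assume $\theta\le1$. Lemmas 2.2(b) and 5.3 give

$$|\delta|^2+\theta D^4\le CP_k.$$

The left side of (20) is negative. Hence, by (16), (18) and (19),

$$|v+v'd|^2\le|v|^2+CD^3|d|+C(|\delta|+D^2)|d|^2\le C(|\delta|^2+\theta D^4).$$

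So $|v'd|\le C\sqrt{P_k}$, and (21) yields

$$\psi(x_k+d)-\Phi_k(d)\le C\sqrt{P_k}\,\theta^2D^2+C\theta^3D^4\le C\theta^{3/2}P_k.$$

Rejection means that the left side exceeds $(1-\rho)P_k$. Therefore $\theta\ge c$. □

**Theorem 5.5.** *Let $h$ be polyhedral and $f\in C^\infty$, and let the local minimizer $x^*$ satisfy* (A1)–(A3) *and* (A5$_s$). *Let Algorithm* 2.1 *use the matrices* (6), *and let $\Delta_{k+1}\ge\Delta_k$ after accepted steps. If it generates an infinite sequence $x_k\to x^*$, then*

$$|x_k-x^*|\le Ce^{-ck}\quad\text{if }s=4,\qquad|x_k-x^*|\le Ck^{-3/(s-4)}\quad\text{if }s>4.$$

*Here $k\ge1$ counts both accepted and rejected steps.*

**Proof.** Eventually $D_k$ is nonincreasing and tends to zero. The radius falls only after a rejection, and then $\Delta_{k+1}\ge cD_k$ by Lemma 5.4. Hence $\Delta_k\ge cD_k$ for all large $k$.

By (19), $\|\delta_k\|=o(D_k)$. So from some index $k_0$ on, every step solves (2). By Lemma 5.3, each accepted step then satisfies

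$$E_{k+1}\le E_k-cD_k^4=E_k-cE_k^{1+(s-4)/(3s)}.$$

After $i$ accepted steps we thus have $E\le Ce^{-ci}$ if $s=4$, and $E\le Ci^{-3s/(s-4)}$ if $s>4$.

It remains to count the rejections. If $i$ of the $j$ steps from $k_0$ on are accepted, then

$$cD_{k_0+j}\le\Delta_{k_0+j}\le\tau_2^i\tau_1^{j-i}\Delta_{k_0}.$$

Fix $\epsilon>0$ with $\tau_2^\epsilon\tau_1^{1-\epsilon}<1$. If $i\le\epsilon j$, this inequality makes $E_{k_0+j}$ exponentially small in $j$. If $i>\epsilon j$, the bounds in terms of $i$ apply. Finally, $|x_k-x^*|\le CE_k^{1/s}$ by Lemma 5.1. □

## 6. Discussion

Table 1 collects the results for first derivatives. The rates refer to polyhedral $h$ and (A1)–(A3), and in the last two rows to the further assumptions of Theorem 5.5.

**Table 1.** Merit functions of order one

| Minimizer | Decrease along all quadratically convergent sequences | Error of Algorithm 2.1 |
|---|---|---|
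| (A5) | holds eventually for $\psi$ | quadratic convergence [1] |
| (A5$_4$) | impossible in general | linear convergence |
| (A5$_s$), $s\ge6$ | impossible in general under growth order $s$ | $O(k^{-3/(s-4)})$ |

Neither of the new rates can be improved. On $F(t)=t^4$, no step of kind (S1)–(S3) reduces $|t|$ by more than a third. For $s\ge6$, Theorem 4.4 shows that no other exact merit function of order one, and no other radius strategy, gives a better exponent. In this sense $\psi$ is an optimal choice.

The examples in Sections 3 and 4 are smooth. At singular minimizers the Maratos effect therefore does not need a kink, and removing the kink cannot cure it. Lemma 5.1 shows what smoothing achieves: it turns the directions across the edge into further walls of a smooth valley.

Nonmonotone rules behave differently. In the proof of Theorem 4.4(b), $F$ is asymptotic to $t^s$ at a low point with first coordinate $t$, and to $(t/(s-1))^4$ at the following high point. Hence the undamped iteration eventually satisfies

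$$F(x_{k+1})<\max\{F(x_k),F(x_{k-1})\}$$

for every even $s\ge6$. On the family (10), remembering one earlier function value thus permits linear convergence, which no exact merit function of a fixed order does for all $s$.

Theorem 4.4 concerns exact Hessians and merit functions evaluated from data at one point. It does not cover other matrices $B_k$ or second order corrections. For $r\ge2$ we have shown that the bound is attained on (10), but we have not given an algorithm that attains it on every problem satisfying (A5$_s$). The sharp rate also remains open when $\varphi$ has different orders in different directions.
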